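# Natural Policy Gradient with Cheap Talk Matches Every Short Protocol in Two-Agent Partially Observable Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** natural policy gradient, Bayesian network, partial observability, emergent communication

## Summary

Under partial observability, known guarantees for natural policy gradient (NPG) with Bayesian network (BN) policies contain a bias that measures what the agents cannot see. We add payoff-irrelevant binary message nodes to the network and prove that NPG learns to use them. In every finite-horizon cooperative game with two agents, NPG comes within $\epsilon$ of the best policy that exchanges $b$ bits, and in particular of the globally optimal decentralized policy. The number of message nodes does not depend on the observation spaces. With more agents, NPG reaches the centralized optimum for almost every reward, but a comparable bound on the message length is computationally impossible.

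## Contribution(s)

1. For two agents, $T$ moves and $A$ actions, NPG with $64^b(AT/\epsilon)^{O(T)}$ message bits per move is within $\epsilon$ of every interactive $b$-bit protocol. This holds in the limit for almost every admissible initialization, and at an averaged $O(1/K)$ rate with small parameter noise.
   *Context:* The bound of Chen et al. (2026a) contains a partial observability bias. Bedaywi et al. (2026) compete with short protocols in one-shot games, using a purpose-built algorithm.
2. For any number of agents, $A\ge3$ and almost every reward, NPG with enough message bits is within $\epsilon$ of the centralized optimum.
   *Context:* Earlier bias-free optimality results for BN policies assume that every agent sees the global state (Chen & Zhang, 2023; Ding et al., 2025).
3. With three agents, no polynomial-time algorithm has the first guarantee unless P = NP, and the second has exceptions.
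   *Context:* The hardness follows from Håstad (2001).

## Abstract

We prove that natural policy gradient learns to communicate in partially observable cooperative games. The policy is a Bayesian network with binary messages that have no assigned meaning, and no term of the objective rewards informative messages. For two agents, every approximately second-order stationary policy is nearly as good as every $b$-bit interactive protocol, with a message length independent of the observation spaces. Natural policy gradient finds such policies in polynomially many iterations when the horizon, action count, accuracy and $b$ are fixed. For more agents we prove convergence to near the centralized optimum in generic games, and show that the two-agent theorem does not extend.

## 1 Introduction

A fully connected BN policy lets each agent react to the actions chosen before its own. When all agents see the state, this removes the bad equilibria that trap independent learners. Chen et al. (2026a) analyze NPG for such policies and extend the analysis to agents that see only local states. Their bound then contains a term proportional to $\epsilon_{\rm po}$, the largest difference between full-state and local-state advantages. This term is large when one agent knows something that another needs, which is the main difficulty of decentralized control.

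The difficulty cannot be removed within the policy class. Finding an optimal decentralized policy is NP-hard for two agents and one step (Tsitsiklis & Athans, 1985). In practice one adds a communication channel and lets gradient descent invent a language (Foerster et al., 2016). This creates new traps, since a speaker gains nothing from an inattentive listener and a listener gains nothing from an uninformative speaker. Moreover, a channel much narrower than the observations forces the agents to discover what is worth saying.

We show that for two agents this practice is provably sound. The argument has three parts.

1. A barrier on the whole message keeps most of its bits nearly uniform, and hence available.
2. Suppose the listener's advantage correlates with a product of a function known to the speaker and a function known to the listener. Encoding the first in an available bit, and reacting to that bit through the second, is a direction of positive curvature. NPG does not settle at such points.
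3. The improvement offered by any short protocol is a sum of boundedly many such products.

The visitation-weighted log-barrier of Chen et al. (2026a) is used twice. It bounds all action probabilities from below, and its curvature is an average over observations rather than a sum. Both effects are independent of the number of observations.

## 2 Related work

**Policy gradient with correlated policies.** Global optimality under full observation is known for autoregressive and suitably structured policies (Chen & Zhang, 2023; Zhao et al., 2023; Ding et al., 2025). Recent results for partially observable potential games concern Nash policies (Yang & Doan, 2026; Jordan & Kamgarpour, 2026), which can be far from optimal. Our lower bound on action probabilities follows Zhang et al. (2022) and Chen et al. (2026a).

**Learning to signal.** With one sender and an uninformed receiver, reinforcement can converge to inefficient conventions (Hu et al., 2011). Hofbauer & Huttegger (2008) show in binary games that the outcome depends on the two players' mutation rates, a precursor of our use of two regularization scales. That an unused signal can upset an inefficient equilibrium is the "secret handshake" of Robson (1990). Spare units play a similar role in overparameterized optimization (Haeffele & Vidal, 2017).

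**Short protocols.** The closest result is that of Bedaywi et al. (2026). For one-shot games with two informed parties, they construct in polynomial time a protocol that competes with all $b$-bit protocols and has length exponential in $b$. They use regularity in the sense of Frieze & Kannan (1999). We share with them the comparison through rectangles. Our result covers sequential games in which both parties act and influence later observations, and the protocol emerges from policy gradient alone. Our generic result is in the spirit of Geanakoplos & Polemarchakis (1982), who show that agreement generically pools information.

## 3 Preliminaries

There are $n\ge2$ agents and $T$ moves. Move $t$ belongs to agent $i(t)$, who picks one of $A\ge2$ actions. Before move $t$, nature draws $s_t=(s_{t,1},\dots,s_{t,n})$ from a finite set, with a law that may depend on all earlier draws and actions. Agent $j$ observes $s_{t,j}$. Actions are public, as in a fully connected BN.

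Write $x_t=s_{1:t}$, and let $x_{t,j}$ be the part seen by agent $j$. Let $P(x_t\mid a_{<t})$ be the product of nature's probabilities along a history. The **size** $N$ of the game is the reciprocal of the smallest positive such value. All agents receive $\phi(x_T,a_{1:T})\in[0,1]$, and $\Phi$ denotes its expectation.

The model includes finite-horizon Dec-POMDPs, after averaging out hidden states and serializing simultaneous moves. An agent may also be a subteam whose members share their observations.

**Definition 1 ($b$-bit protocol).** A $b$-bit protocol lets the agents broadcast at most $b$ bits per episode, at any times. Earlier bits and actions determine who speaks next and when the next move is made. Each bit and action is a function of its owner's observations and of earlier bits and actions.

**Definition 2 (Benchmarks).** $\mathrm{OPT}_b$ is the largest value of a $b$-bit protocol. $\mathrm{OPT}_{\rm c}$ is the largest value of a centralized policy, which chooses $a_t$ as a function of $x_t$.

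Randomization increases neither benchmark. Every decentralized policy has value at most $\mathrm{OPT}_0$.

**Bayesian network policy with cheap talk.** Let $z_t$ list the messages and actions of rounds before $t$. Round $t$ has two stages.

- Each agent $j\ne i(t)$ sees $u=u_{t,j}:=(x_{t,j},z_t)$. It broadcasts $L$ independent bits in $\{\pm1\}$, with means $\mu_\ell(u)=\tanh\theta_\ell(u)$. Let $m_t$ collect these bits.
- Agent $i(t)$ sees $o=o_t:=(x_{t,i(t)},z_t,m_t)$ and draws $a_t$ from $\pi(a\mid o)\propto e^{\theta(o,a)}$, where $\sum_a\theta(o,a)=0$.

**Notations.** We call each $u$ or $o$ a *row*, and keep only rows of positive probability. Expectations are under the current policy unless marked. A *structural constant* depends only on $n,T,A$ and the parameters $\lambda,\tau$ below.

## 4 Convergence of BN natural policy gradient with cheap talk

Fix $\lambda,\tau\in(0,1]$ with
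$$T\big(\lambda A\log(8/\lambda)+n\tau\big)\le1,\tag{1}$$
and set $\nu=\lambda/8$, $D_0=6/\tau^2$ and $L=\lceil6/\tau^3\rceil$. Define
$$B(o)=\lambda\sum_a\log\pi(a\mid o),\qquad D(u)=-\sum_{\ell}\log\big(1-\mu_\ell(u)^2\big),\qquad c(u)=\tau e^{D(u)-D_0}.$$
The objective is
$$J(\theta)=\mathbb E\Big[\phi+\sum_{t}\Big(B(o_t)-\sum_{j\ne i(t)}c(u_{t,j})\Big)\Big].$$
Both regularization terms are largest at the uniform policy, so neither encourages communication. The term $B$ is the weighted barrier of Chen et al. (2026a). They freeze its visitation weights, whereas we differentiate through them so that the objective is fixed.

Let $F(\theta)$ be the Fisher matrix of an episode and $v=F^{-1}\nabla J$. The algorithm is
$$\theta^{k+1}=\theta^k+\eta\,v(\theta^k)+\omega^k,\tag{2}$$
where the $\omega^k$ are independent and uniform in the Euclidean ball of radius $r$. Taking $r=0$ gives plain NPG.

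Let $Q_t(a)$ be the expectation of $\phi$ plus the regularization terms of rounds after $t$, given $(x_t,z_t,m_t)$ and $a_t=a$. The **regularized full-state advantage** is
$$Z_t(a)=Q_t(a)-\langle\pi(\cdot\mid o_t),Q_t\rangle+\frac{\lambda}{\pi(a\mid o_t)}-\lambda A .$$
For a speaker's row $u$, let $f_u(\mu)$ be the expectation of $\langle\pi(\cdot\mid o_t),Q_t\rangle+B(o_t)$ given $u$, when that speaker's bits have means $\mu$.

**Lemma 1.** For $r=0$, update (2) reads
$$\pi^{k+1}(a\mid o)\propto\pi^k(a\mid o)\,e^{\eta\,\mathbb E[Z_t(a)\mid o]},\qquad \theta^{k+1}_\ell(u)=\theta^k_\ell(u)+\eta\Big(\partial_\ell f_u-\frac{2c(u)\mu_\ell}{1-\mu_\ell^2}\Big).$$

The set of **admissible** parameters is
$$\mathcal K=\{\theta:\ \pi(a\mid o)\ge\nu\text{ and }D(u)\le D_0\text{ for all }a,o,u\}.$$
It is compact and convex, and contains the uniform policy $\theta=0$ in its interior. By (1), on $\mathcal K$ we have $c\le\tau$, the quantities $J,Q_t,f_u$ lie in $[-1,1]$, and $|Z_t(a)|\le10$.

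**Lemma 2.** There is a structural constant $\eta_0>0$ such that (2) maps $\mathcal K$ into its interior whenever $\eta\le\eta_0$ and $r\le\eta_0\eta$.

Let $p$ list all action probabilities and all bit probabilities $(1\pm\mu_\ell)/2$.

**Definition 3 (Stable policy).** A point of $\mathcal K$ is *stable* if $\frac{d^2}{d\alpha^2}J(p+\alpha y)\big|_{\alpha=0}\le\tau$ for every $y$ that preserves normalization and satisfies $|y|\le p$ entrywise.

**Lemma 3.** For every $\xi\in(0,1)$ there are $\eta,r,C_1>0$ with the following properties. Each of $1/\eta,1/r,C_1$ is at most a structural constant times $(N/\xi)^{O(1)}$.

(a) Without noise, (2) converges to a stable policy from almost every $\theta^0\in\mathcal K$.

(b) With noise radius $r$, every $\theta^0\in\mathcal K$ satisfies $\frac1K\sum_{k<K}\Pr[\theta^k\text{ is not stable}]\le\xi+2C_1/K$.

### 4.1 From stability to optimality

The next lemma is the central step. It does not say that $Z_t$ is small. It says that $Z_t$ is nearly orthogonal to every test that a speaker and the actor can form by multiplying their own functions.

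**Lemma 4.** Let $\theta$ be stable. For every round $t$, speaker $j\ne i(t)$, action $a$, and functions $h,g$ with values in $[-1,1]$,
$$\mathbb E\big[h(u_{t,j})\,g(o_t)\,Z_t(a)\big]\le8\sqrt\tau/\nu .$$

Combining this with a performance difference bound (Lemma 5 in Appendix C) gives the main result.

**Theorem 1 (NPG matches every short protocol).** *Let $n=2$, $b\ge0$ and $\epsilon\in(0,1)$. Choose*
$$\lambda=\Big(\frac{\epsilon}{20AT}\Big)^2,\qquad\sqrt\tau=\frac{\epsilon}{30\cdot2^b\,(8A/\lambda)^T},$$
*so that $L=64^b(AT/\epsilon)^{O(T)}$. Take $\eta,r,C_1$ from Lemma 3 with $\xi=\epsilon/3$. In every game:*

*(a) From almost every $\theta^0\in\mathcal K$, plain NPG converges to a policy of value at least $\mathrm{OPT}_b-\epsilon$.*

*(b) From every $\theta^0\in\mathcal K$, NPG with noise radius $r$ satisfies*
$$\frac1K\sum_{k=0}^{K-1}\big(\mathrm{OPT}_b-\mathbb E\,\Phi(\theta^k)\big)\le\epsilon+\frac{2C_1}{K},\qquad C_1\le C(b,T,A,\epsilon)\,N^{O(1)}.$$

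**Remark 4.1 (Markov games with local states).** Consider a two-agent discounted game with local states and potential in $[0,1]$. Multiply the potential by $1-\gamma$ and truncate after $H$ steps, where $\gamma^H\le\epsilon$. Every local-state BN policy is then a mixture of $0$-bit protocols with $T=2H$. Theorem 1 therefore matches the best such policy up to $2\epsilon$ in normalized value. There is no $\epsilon_{\rm po}$ term and no advantage-gap assumption, and $L$ depends only on $A,\gamma,\epsilon$.

**Remark 4.2 (Cost).** The learned policy uses memory and sends more bits than its comparator. The constant $C(b,T,A,\epsilon)$ is exponential in $LT$, because the tables are indexed by transcripts. The bound is polynomial in $N$ only when $b,T,A,\epsilon$ are fixed.

## 5 Extension to more than two agents

Lemma 4 holds for every $n$, but it tests one speaker at a time. It misses information that is useful only when several speakers reveal it together. For generic rewards this does not prevent optimality.

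**Theorem 2.** *Let $n\ge2$ and $A\ge3$, and fix nature's probabilities. For Lebesgue-almost every reward table $\phi$ and every $\epsilon\in(0,1)$, there are $\lambda,\tau$ for which both conclusions of Theorem 1 hold with $\mathrm{OPT}_{\rm c}$ in place of $\mathrm{OPT}_b$. Here $\tau$, $L$ and the constants depend on the game.*

Genericity refers to $\phi$ as a table over complete histories. Any given reward, including an additive one, is almost surely covered after an arbitrarily small random perturbation with a density. The next theorem shows that both qualifications in Theorem 2 reflect real obstacles.

**Theorem 3.** *Let $n=3$ and $T=1$.*

*(a) For each $A\ge2$ there is a game with $\mathrm{OPT}_{\rm c}=1$ in which, for all $\lambda,\tau$ satisfying (1), plain NPG converges to value $1/A$ from an open set of initializations.*

*(b) Let $A=2$ and fix any $b'$. Unless P = NP, no polynomial-time algorithm always outputs the tables of a $b'$-bit protocol of value at least $\mathrm{OPT}_2-1/4$. This holds even if time polynomial in $N$ is allowed.*

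## 6 Conclusion

For two agents, an amount of cheap talk that is independent of the observation spaces makes every stable policy competitive with all short protocols, and NPG finds stable policies. For three agents the same guarantee is NP-hard to achieve, although longer messages still give the centralized optimum in generic games. Our analysis uses exact gradients and tabular policies, and its constants are very large. Sharper message lengths and sample-based versions remain open.

# Supplementary Materials

## A Worked Example: One Bit of Cheap Talk

Let $s_1,s_2$ be independent uniform signs. Agent 2 picks a sign $a$, and $\phi=(1+as_1s_2)/2$. Give one message bit $m$ the mean $ps_1$, leave the other bits uniform, and give $a$ the mean $qms_2$. With $\tau_0=\tau e^{-D_0}$,
$$J=\frac{1+pq}{2}+\lambda\log\frac{1-q^2}{4}-\frac{\tau_0}{1-p^2}.$$
At $p=q=0$ neither agent gains by moving alone. However, the Hessian has determinant $4\lambda\tau_0-1/4<0$, so the point is a strict saddle. Lemma 4 finds the analogue of the term $pq$ at an arbitrary admissible policy. For a parity of three observations the term becomes cubic, which explains Theorem 3(a).

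## B Proofs for the NPG Dynamics

### B.1 Proof of Lemma 1

An episode visits each row at most once, and the scores of different draws are orthogonal. So $F$ is block diagonal. An action row has block $\Pr(o)(\operatorname{diag}\pi-\pi\pi^\top)$, and a message bit has block $\Pr(u)(1-\mu_\ell^2)$. Differentiating $J$ gives
$$\frac{\partial J}{\partial\theta(o,a)}=\Pr(o)\,\pi(a\mid o)\,\mathbb E[Z_t(a)\mid o],\qquad\frac{\partial J}{\partial\theta_\ell(u)}=\Pr(u)(1-\mu_\ell^2)\Big(\partial_\ell f_u-\frac{2c\mu_\ell}{1-\mu_\ell^2}\Big).$$
Since $\langle\pi,Z_t\rangle=0$, the action block of $v$ equals $\mathbb E[Z_t\mid o]$ up to an additive constant. The message formula follows by division. □

### B.2 Proof of Lemma 2

The $O(\cdot)$ terms below hide structural constants.

*Action rows.* One step changes $\log\pi(a\mid o)$ by $\eta\,\mathbb E[Z_t(a)\mid o]+O(\eta^2+r)$. If $\pi(a\mid o)\le2\nu$, then $Z_t(a)\ge-2+4-1=1$, so the probability increases when $\eta_0$ is small. Otherwise it shrinks by a factor less than $2$. In both cases it ends above $\nu$.

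*Message rows.* The functions $(m_\ell-\mu_\ell)/\sqrt{1-\mu_\ell^2}$ are orthonormal, and $f_u$ is the mean of a function of the message that is bounded by $1$. Bessel's inequality gives
$$\sum_\ell(1-\mu_\ell^2)(\partial_\ell f_u)^2\le1 .$$
Put $S=\sum_\ell\mu_\ell^2/(1-\mu_\ell^2)$, so $S\ge D(u)$. One step changes $D(u)$ by $2\eta\sum_\ell\mu_\ell v_\ell+O(\eta^2+r)$. By Lemma 1 and Cauchy–Schwarz,
$$2\sum_\ell\mu_\ell v_\ell\le2\sqrt S-4c(u)S .$$
If $D(u)\ge D_0-1$, then $c(u)\ge\tau/e$ and $S\ge5/\tau^2$. Hence $4c(u)\sqrt S\ge3$, the right side is at most $-2$, and $D(u)$ decreases. Otherwise $D(u)$ grows by less than $1$. In both cases it ends below $D_0$. □

### B.3 Proof of Lemma 3

Choose $C\ge\max(2,1/\eta_0)$ to bound the following on $\mathcal K$:

- the number of parameters;
- the norms of $F$, $F^{-1}$, $\nabla J$, $\nabla^2J$ and the Jacobian $v'$;
- the Lipschitz constants of $v'$ and $F^{-1}$.

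A structural constant times $N^{O(1)}$ suffices. Indeed, there are $O(N)$ histories and rows, and each row has probability $\Omega(1/N)$. Each history contributes to $J$ and $F$ a function of $O(1)$ parameters whose derivatives up to order three are $O(1)$.

Set $\eta=C^{-2}$ and write $v_k=v(\theta^k)$. For $r\le C^{-3}$, Lemma 2 keeps the iterates in $\mathcal K$. Since $\nabla J^\top v=v^\top Fv\ge\|v\|^2/C$, Taylor's theorem gives
$$J(\theta^{k+1})\ge J(\theta^k)+\frac{\|v_k\|^2}{2C^3}-Cr.\tag{3}$$
Along a line in Definition 3, the logits satisfy $\|\dot\theta\|^2\le C$ and $\|\ddot\theta\|\le C$. Hence
$$\theta\text{ not stable and }\|\nabla J\|\le\frac{\tau}{2C}\quad\Longrightarrow\quad\lambda_{\max}(\nabla^2J)\ge\frac{\tau}{2C}.\tag{4}$$

**Part (a).** We use two published results.

- Absil et al. (2005, Theorem 3.2): let $J$ be analytic. A bounded sequence converges if $J(\theta^{k+1})-J(\theta^k)\ge\sigma\|\nabla J(\theta^k)\|\,\|\theta^{k+1}-\theta^k\|$ for a fixed $\sigma>0$, and equal consecutive values imply equal consecutive iterates.
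- Lee et al. (2019, Theorem 2): consider a $C^1$ self-map of an open set with everywhere invertible Jacobian. The points whose orbits converge to a fixed point having a Jacobian eigenvalue of modulus above $1$ form a null set.

By (3) with $r=0$, the first result applies. The limit has $v=0$ and is interior by Lemma 2. The second result applies on the interior of $\mathcal K$ because $\|\eta v'\|<1$. At a fixed point the Jacobian is $I+\eta F^{-1}\nabla^2J$, which has an eigenvalue above $1$ whenever $\nabla^2J$ has a positive one. By (4), almost every initialization has a stable limit.

**Part (b).** We adapt the coupling argument of Jin et al. (2017). For an integer $W$, put
$$R=\frac{\tau}{8C^3W},\qquad C_1=\frac{16C^4W^2}{R^2},\qquad r=\frac{\xi}{C_1}.$$
Choose $W$, polynomial in $C/(\tau\xi)$, so that
$$\big(1+\tau/(2C^4)\big)^{W-1}\ge8C^2R/r.\tag{5}$$
This is possible because the right side is polynomial in $W$, $C$, $1/\tau$ and $1/\xi$.

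*Claim.* If $\theta^k$ is not stable, then with conditional probability at least $1/2$,
$$\sum_{l=0}^{W-1}\|v_{k+l}\|^2\ge\frac{R^2}{4W}.\tag{6}$$

This is clear if $\|v_k\|\ge R$. Otherwise $\|\nabla J(\theta^k)\|\le CR$, so (4) applies. Let $G=F^{-1}\nabla^2J$ at $\theta^k$. It is self-adjoint for the inner product defined by $F(\theta^k)$. Its top eigenvalue $\Lambda$ is at least $\tau/(2C^2)$, and all its eigenvalues are at least $-1/\eta$. So $I+\eta G$ has $F$-norm $1+\eta\Lambda$. At points of $\mathcal K$ within distance $R$ of $\theta^k$, the matrix $v'-G$ has Euclidean norm at most $2C^2R$, hence $F$-norm at most $1/(4W)$.

Let $e$ be a top eigenvector of $G$ with Euclidean norm $1$. Consider two runs from $\theta^k$ whose first noises differ by $ye$ and whose later noises agree. Suppose both stay within distance $R$ of $\theta^k$ for $W$ steps. After the first step, their difference is multiplied at each step by a matrix $I+\eta G+E$, where $E$ has $F$-norm at most $1/(4W)$. Expanding the product, the $F$-norm of the difference grows by a factor of at least
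$$(2-e^{1/4})(1+\eta\Lambda)^{W-1}\ge\tfrac12(1+\eta\Lambda)^{W-1}.$$
Converting norms gives $2R\ge|y|(1+\eta\Lambda)^{W-1}/(2C)$. By (5), $|y|\le r/(2C)$.

So, with the later noises fixed, the first noises that keep the run within distance $R$ meet each line parallel to $e$ in length at most $r/(2C)$. In dimension $d\le C$, a central section of the ball has volume at most $\sqrt d/r$ times that of the ball. These noises therefore have probability at most $1/2$. For any other noise, $\eta\sum_l\|v_{k+l}\|+Wr>R$. Since $Wr\le R/2$, Cauchy–Schwarz gives (6). This proves the claim.

Summing (3) and using $|J|\le1$ gives $\sum_{k<K+W}\|v_k\|^2\le4C^3+2C^4(K+W)r$. Each term lies in at most $W$ of the windows in (6). Hence
$$\frac{R^2}{8W}\sum_{k<K}\Pr[\theta^k\text{ is not stable}]\le W\big(4C^3+2C^4(K+W)r\big).$$
The sum of probabilities is thus at most $2C_1+KC_1r=2C_1+K\xi$. □

## C Proofs of Optimality for Two Agents

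### C.1 Proof of Lemma 4

Write $u=u_{t,j}$ and $o=o_t$.

*An available bit.* On $\mathcal K$ we have $\sum_\ell\mu_\ell(u)^2\le D(u)\le D_0$. So some $\ell$ has $\mathbb E\,\mu_\ell(u)^2\le D_0/L\le\tau$. Write $\mu=\mu_\ell(u)$, let $m$ be the value of this bit, and put
$$w=\frac{\mathbf 1\{|\mu|\le1/2\}}{1+\mu m}.$$
Then $|w-1|\le2|\mu|$, so $\mathbb E|w-1|\le2\sqrt\tau$.

*The perturbation.* Let $\kappa=\nu\sqrt\tau$ and let $e_a$ be the point mass at $a$. Change only the following rows of round $t$:
$$\mu\mapsto\mu+\frac\alpha2\,h(u)\,\mathbf 1\{|\mu|\le1/2\},\qquad\pi\mapsto\pi_\alpha=\pi+\alpha\kappa\,m\,g(o)\,(e_a-\pi).$$
The second change is well defined because $m$ is part of $o$. The direction is allowed in Definition 3, since bit probabilities of at least $1/4$ move at speed at most $1/4$, and action probabilities move at speed at most $\nu$.

*The second derivative.* The law of $(x_t,z_t)$ and the function $Q_t$ do not depend on $\alpha$. The probability of $m_t$ is multiplied by $1+\alpha hwm/2$. Therefore
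$$J(\alpha)=\text{const}-\mathbb E\,c_\alpha(u)+\mathbb E\Big[\Big(1+\frac{\alpha hwm}{2}\Big)\psi(\alpha)\Big],\qquad\psi(\alpha)=\langle\pi_\alpha,Q_t\rangle+\lambda\sum_{a'}\log\pi_\alpha(a').$$
We have $\psi'(0)=\kappa mgZ_t(a)$ and $\psi''(0)\ge-\lambda\kappa^2(\nu^{-2}+A)\ge-2\tau$. On the perturbed message rows,
$$c''_0(u)=\frac{h^2}{4}\,c(u)\,\frac{2+6\mu^2}{(1-\mu^2)^2}\le2\tau .$$
Using $m^2=1$ and stability,
$$\tau\ge J''(0)\ge\kappa\,\mathbb E[hgwZ_t(a)]-4\tau .$$
So $\mathbb E[hgwZ_t(a)]\le5\sqrt\tau/\nu$. Replacing $w$ by $1$ changes the left side by at most $20\sqrt\tau\le3\sqrt\tau/\nu$. □

### C.2 Lemma 5

**Lemma 5 (Performance difference).** Let $\theta\in\mathcal K$ and let $\pi^*$ be a deterministic centralized policy. Let $\mathbb E^*$ refer to the process in which actions follow $\pi^*$ while messages are still drawn from $\theta$. Then
$$\Phi(\pi^*)-\Phi(\theta)\le2T\lambda A\log(8/\lambda)+nT\tau+\sum_t\mathbb E^*[Z_t(a_t)].$$

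*Proof.* Define $V_{T+1}=\phi$ and
$$V_t=\mathbb E\Big[\langle\pi(\cdot\mid o_t),Q_t\rangle+B(o_t)-\sum_{j\ne i(t)}c(u_{t,j})\ \Big|\ x_t,z_t\Big].\tag{7}$$
Nature and the messages have the same conditional laws in both processes. So $\mathbb E^*V_1=J(\theta)$ and $\mathbb E^*V_{t+1}=\mathbb E^*Q_t(a_t)$. Telescoping gives
$$\Phi(\pi^*)-J(\theta)=\sum_t\mathbb E^*\Big[Q_t(a_t)-\langle\pi,Q_t\rangle-B(o_t)+\sum_jc(u_{t,j})\Big].$$
Now use $Q_t(a)-\langle\pi,Q_t\rangle\le Z_t(a)+\lambda A$, together with $-B\le\lambda A\log(8/\lambda)$, $c\le\tau$ and $J\le\Phi$. □

### C.3 Proof of Theorem 1

The chosen parameters satisfy (1). Let $\theta$ be stable, and let $\pi^*$ be the centralized policy that simulates an optimal $b$-bit protocol.

Fix $t$. Let $\zeta$ range over the protocol's records of bits and actions up to and including move $t$, and write $a^\zeta_{1:t}$ for the actions in $\zeta$. There are at most $2^bA^t$ records. Given the preceding entries, each entry of $\zeta$ is determined by one agent's observations. So the histories $x_t$ that produce $\zeta$ form a rectangle $X_\zeta\times Y_\zeta$. Changing measure,
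$$\mathbb E^*[Z_t(a_t)]=\sum_\zeta\mathbb E\Big[\mathbf 1\{x_{t,1}\in X_\zeta\}\,\mathbf 1\{x_{t,2}\in Y_\zeta\}\prod_{t'<t}\frac{\mathbf 1\{a_{t'}=a^\zeta_{t'}\}}{\pi(a_{t'}\mid o_{t'})}\;Z_t(a^\zeta_t)\Big].$$

Every factor in front of $Z_t$ is a function of $z_t$ and the observations of a single agent. Since $n=2$, that agent is either the speaker or the actor of round $t$. The product of the factors therefore equals $\nu^{-(t-1)}h(u)g(o_t)$, with $h$ and $g$ taking values in $[0,1]$. Lemma 4 gives
$$\mathbb E^*[Z_t(a_t)]\le8\cdot2^b(A/\nu)^t\sqrt\tau .$$
Insert this in Lemma 5. Using $A/\nu\ge16$ and $\log y\le\sqrt y$,
$$\mathrm{OPT}_b-\Phi(\theta)\le2T\lambda A\log(8/\lambda)+10\cdot2^b(8A/\lambda)^T\sqrt\tau\le\frac{2\epsilon}{3}.$$
Part (a) follows from Lemma 3(a). Part (b) follows from Lemma 3(b), since the gap of any iterate is at most $1$. □

## D Proofs for More than Two Agents

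### D.1 Lemma 6

Fix $t$ and $a_{<t}$, and write $P=P(\cdot\mid a_{<t})$. Call a function of $x_t$ *additive* if it has the form $\sum_jf_j(x_{t,j})$. Let $\mathcal W$ be the set of distributions $w\ll P$ for which $\log(w/P)$ is additive on the support of $w$. For a function $q(x_t)$ with values in the sum-zero subspace of $\mathbb R^A$, define
$$\mathrm{dis}(w)=\sum_j\mathbb E_w\big\|\mathbb E_w[q\mid x_{t,j}]-\mathbb E_wq\big\|,\qquad\mathrm{res}(w)=\mathbb E_w\|q-\mathbb E_wq\|.$$

**Lemma 6.** Let $A\ge3$. For almost every $q$ and every $\delta>0$, there is $M$ such that $\mathrm{res}\le\delta+M\,\mathrm{dis}$ on $\mathcal W$.

*Proof.* The set $\mathcal W$ is compact. Indeed, if $w_k\to w$, then on the support of $w$ the additive functions $\log(w_k/P)$ converge to $\log(w/P)$. Both $\mathrm{dis}$ and $\mathrm{res}$ are continuous. It therefore suffices to show that, for almost every $q$, $\mathrm{dis}$ vanishes only at point masses.

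Fix a support with at least two points. The additive functions on it form a space of dimension $k+1$ with $k\ge1$. The members of $\mathcal W$ with this support form a smooth $k$-dimensional family.

For each such $w$, the equation $\mathrm{dis}(w)=0$ says that every coordinate of $q$ is uncorrelated with every additive function. These are $k(A-1)$ independent linear conditions on $q$, depending smoothly on $w$. The solution pairs $(w,q)$ thus form a manifold whose dimension is smaller than that of the space of $q$ by $k(A-2)\ge1$. Its projection is null, and there are finitely many supports. □

### D.2 Proof of Theorem 2

Fix a rational $\lambda$ with $2T\lambda A\log(8/\lambda)\le\epsilon/3$. Define the regularized centralized values by
$$V^\circ_{T+1}=\phi,\qquad Q^\circ_t(a)=\mathbb E[V^\circ_{t+1}\mid x_t,a_{<t},a],\qquad V^\circ_t=\max_p\Big(\langle p,Q^\circ_t\rangle+\lambda\sum_a\log p(a)\Big).$$
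A tilde denotes subtraction of the average over actions.

*The exceptional set.* Adding a constant to the rewards of all continuations of $(x_t,a_{<t},a)$ adds the same constant to that entry of $Q^\circ_t$, and changes no other entry. By Fubini's theorem, for almost every $\phi$, Lemma 6 applies to $q=\tilde Q^\circ_t$ for all $t$, all $a_{<t}$ and all rational $\lambda$. Fix such a $\phi$.

*Backward induction.* Take any sequence of stable policies with $\tau\to0$. We show that for every $t$,
$$\mathbb E\|Q_t-Q^\circ_t\|\to0\qquad\text{and}\qquad\mathbb E\|Z_t\|\to0 .$$
The first statement is trivial for $t=T$. Assume it for some $t$.

Apply Lemma 4 with $h=\mathbf 1\{x_{t,j}=x\}$ and with $g$ the sign of $\mathbb E[Z_t(a)\mid x_{t,j}=x,o_t]$. Sum over the pairs $(x,a)$, whose number does not depend on $\tau$. This gives $\mathbb E[Z_t\mid x_{t,j},o_t]\to0$ in $L^1$ for every speaker $j$. Hence also $\mathbb E[Z_t\mid o_t]\to0$, which covers $j=i(t)$.

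Let $w$ be the conditional law of $x_t$ given $o_t$. For a fixed transcript, every message or action probability depends on one agent's observations only. So $w\in\mathcal W$. Moreover, $\tilde Z_t$ equals $\tilde Q^\circ_t$ plus a function of $o_t$ plus a term tending to $0$ in $L^1$. The previous paragraph therefore gives $\mathbb E\,\mathrm{dis}(w)\to0$. By Lemma 6, $\mathbb E\,\mathrm{res}(w)\to0$. Thus $\tilde Z_t-\mathbb E[\tilde Z_t\mid o_t]\to0$, and so $\tilde Z_t\to0$ in $L^1$. Since $Z_t=\tilde Z_t-\langle\pi,\tilde Z_t\rangle\mathbf 1$, the second statement holds for $t$.

By concavity, $\pi(\cdot\mid o_t)$ maximizes $\langle p,Q_t\rangle+\lambda\sum_a\log p(a)$ up to an error of $\max_aZ_t(a)$. With (7), this gives $\mathbb E|V_t-V^\circ_t|\to0$. Every action has probability at least $\nu$, so
$$\mathbb E\|Q_{t-1}-Q^\circ_{t-1}\|_\infty\le\nu^{-1}\,\mathbb E|V_t-V^\circ_t|\to0 .$$
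This completes the induction.

*Conclusion.* For an optimal centralized policy, $\mathbb E^*[Z_t(a_t)]\le\nu^{-T}\mathbb E\|Z_t\|_\infty\to0$. By Lemma 5, for small enough $\tau$ every stable policy has value at least $\mathrm{OPT}_{\rm c}-2\epsilon/3$. Apply Lemma 3 with $\xi=\epsilon/3$. □

### D.3 Proof of Theorem 3

**Part (a).** Let the observations $s_1,s_2,s_3$ be independent and uniform in $\mathbb Z_A$. Agent 3 acts, and $\phi=\mathbf 1\{a=s_1+s_2+s_3\}$. Write $\sigma_j$ for the message law of agent $j$. Expanding in the characters $\chi$ of $\mathbb Z_A$,
$$\Phi-\frac1A=\frac1A\sum_{\chi\ne1}\sum_{m}\mathbb E[\chi(s_1)\sigma_1(m_1\mid s_1)]\;\mathbb E[\chi(s_2)\sigma_2(m_2\mid s_2)]\;\mathbb E\Big[\chi(s_3)\sum_a\bar\chi(a)\pi(a\mid s_3,m)\Big].$$
All three factors vanish at $\theta=0$, so $\Phi=1/A+O(\|\theta\|^3)$.

Each $B(o)$ and each $-c(u)$ has a nondegenerate maximum at $0$ in its own parameters. For each agent, the maximal value is the same in all rows, and the row probabilities are positive and sum to one. Hence $\nabla J(0)=0$ and $\nabla^2J(0)\prec0$. With the step size of Lemma 3, the Jacobian of the update at $0$ has all eigenvalues in $[0,1)$. So $0$ attracts a neighborhood.

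**Part (b).** We use the following theorem of Håstad (2001), in the tripartite form given by Chan (2016). Consider a list of equations $f_1(s_1)f_2(s_2)f_3(s_3)=\sigma$ in unknown $\pm1$-valued functions $f_1,f_2,f_3$. For every $\delta>0$, it is NP-hard to distinguish lists in which a fraction $1-\delta$ can be satisfied from lists in which at most a fraction $1/2+\delta$ can.

Take $\delta=2^{-b'}/10$. Nature draws a uniform equation and shows $s_j$ to agent $j$. Agent 3 picks a sign $a$, and $\phi(s,a)=\Pr(\sigma=a\mid s)$. The size $N$ is at most the length of the list.

In the first case, agents 1 and 2 send $f_1(s_1)$ and $f_2(s_2)$, so $\mathrm{OPT}_2\ge0.9$. The algorithm's output then has value at least $0.65$.

In the second case, multilinearity gives $\mathbb E[\sigma f_1f_2f_3]\le2\delta$ for all $[-1,1]$-valued functions. The action of a $b'$-bit protocol is a sum of at most $2^{b'}$ such products, one for each bit record. Its value is therefore at most $1/2+2^{b'}\delta=0.6$.

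Evaluating the output protocol distinguishes the two cases in polynomial time. □
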